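# LOG NORMALITY AND NEAREST-NEIGHBOR LIMIT LAWS ON TYPICAL CHAOTIC ATTRACTORS

Claude

*Autonomous unpublished manuscript*

We determine the fluctuations of the log probability of a small ball, and of the log nearest-neighbor distance, for hyperbolic SRB measures that are exponentially mixing of all orders. These include the natural measures of mixing Axiom A attractors. The phase space has any dimension, and no conformality, domination or bunching is assumed. The map must be typical: after almost every small smooth perturbation of a specified kind, the results hold for all members of a finite-parameter family at once. If the Lyapunov dimension is not an integer, the limit is Gaussian (possibly degenerate), as Farmer, Ott and Yorke proposed. If it is an integer, the limit is the minimum of a Brownian motion over an interval. For an open set of one-parameter families in dimension four, almost every small perturbation has a member whose limit law is not Gaussian.

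*Key words and phrases.* Nearest neighbor, Lyapunov dimension, SRB measure, log normality, finite-time Lyapunov exponents, prevalence.

## 1. Introduction and preliminaries.

1.1. *Introduction.* To first order, a chaotic trajectory spends a fraction $r^\alpha$ of its time in a typical ball of radius $r$, where $\alpha$ is the dimension of the natural measure $\mu$. Kaplan and Yorke (1979) conjectured that for typical systems $\alpha$ is determined by the Lyapunov exponents. Farmer, Ott and Yorke (1983) further proposed that the probabilities of small regions are asymptotically log normal. This second question governs the precision of nearest-neighbor estimates of dimension [Badii and Politi (1985)]. Cutler and Dawson (1990) answered it for measures on $[0,1)$ with mixing digits in an integer base. They obtained a Gaussian law for the log minimum distance, with degenerate exceptions.

The closest later work known to us is that of Leplaideur and Saussol (2012). They proved a central limit theorem for $\log\mu(B(x,r))$ for Gibbs measures of conformal repellers, Axiom A surface diffeomorphisms and expanding skew products. The nonconformal case without skew product structure is among their open questions.

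In these settings a ball can be compared with a symbolic cylinder, and its log probability with Birkhoff sums. Both steps can fail on an attractor with several contracting directions. Distant branches of the attractor can overlap at small scales. Finite-time Lyapunov exponents need not be Birkhoff sums, and the standard central limit theorems for them assume independence [Le Page (1982)] or fiber bunching [Park and Piraino (2022), Duarte, Klein and Poletti (2022)]. Even the Kaplan–Yorke formula, which holds for SRB measures on surfaces [Young (1982)] and for nondegenerate random maps [Ledrappier and Young (1988)], fails for exceptional systems [Alexander and Yorke (1984)].

In this paper we treat typical attractors in any dimension, under a mixing hypothesis. We find a formula for $\log\mu(B(x,r))$ in terms of the derivative along the past of $x$, with an error smaller than every power of $\log 1/r$. It yields log normality at noninteger dimension and a different law at integer dimension.

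1.2. *Lyapunov dimension and admissible measures.* Let $M\subset\mathbb R^{\bar d}$ be a compact $d$-dimensional $C^\infty$ manifold, possibly with boundary. We write $\mathrm{vol}$ for its normalized volume and $B(x,r)$ for a closed ball in the Euclidean distance. Let $f$ be a $C^\infty$ embedding of $M$ into its interior, such as a diffeomorphism of a closed manifold. Invariant measures live on $\bigcap_n f^nM$, where $f$ is invertible.

Write $s_1\ge\dots\ge s_d$ for the singular values of a linear map, so that $\|\wedge^kA\|=s_1\cdots s_k$. For $0\le k\le d$ put
$$\phi_k(m,x)=\log\|\wedge^kDf^m(x)\|,\qquad \psi_k(m,x)=\phi_k(m,f^{-m}x),\qquad \phi_0=0 .$$

We call an invariant probability measure $\mu$ *admissible* if it has the following two properties.

1. It is exponentially mixing of all orders. That is, for each $p\ge2$ there are $C,c>0$ such that
$$\Big|\int\prod_{i=1}^p g_i\circ f^{n_i}\,d\mu-\prod_{i=1}^p\int g_i\,d\mu\Big|\le Ce^{-c\min_{i\ne l}|n_i-n_l|}\prod_{i=1}^p\|g_i\|,\tag{1.2.1}$$
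where $\|g\|$ is the supremum norm plus the Lipschitz constant.
2. It is a hyperbolic SRB measure. That is, its exponents $\lambda_1\ge\dots\ge\lambda_d$ are nonzero, $\lambda_1>0$, and its conditional measures on unstable manifolds are absolutely continuous.

The SRB measure of a topologically mixing Axiom A attractor other than a sink is admissible. There (1.2.1) follows by approximating each $g_i$ by a cylinder function and using the exponential mixing of Gibbs measures [Bowen (1975)]. We do not assume uniform hyperbolicity.

Let $\Lambda_k=\lambda_1+\dots+\lambda_k$. Pesin's entropy formula and Ruelle's inequality for $f^{-1}$ give $\Lambda_d\le0$. Let $j$ be the largest index with $\Lambda_j\ge0$. The *Lyapunov dimension* is
$$\alpha=j+\theta,\qquad \theta=\Lambda_j/|\lambda_{j+1}|\in[0,1),$$
with $\theta=0$ if $j=d$. Its pathwise counterpart is
$$F(n,x)=\min_{m\ge0}\ \max_{0\le k\le d}\{kn+\psi_k(m,x)\},\qquad n>0.\tag{1.2.2}$$
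The inner maximum equals $\sum_i(n+\log s_i)^+$, where the $s_i$ are the singular values of $Df^m(f^{-m}x)$. Note that $F$ is $d$-Lipschitz in $n$.

1.3. *The family of maps.* Let $(f_t)_{t\in T}$ be a $C^\infty$ family of embeddings as above, where $T$ is a compact cube of any finite dimension, possibly a point. Fix a smooth function $\chi$ supported in $(-1,1)^{\bar d}$ and equal to 1 near $[-\frac12,\frac12]^{\bar d}$. For a dyadic cube $Q\subset\mathbb R^{\bar d}$ with center $c_Q$ and side $|Q|\le1/\bar d$, set
$$\chi_Q(x)=\chi\big((x-c_Q)/|Q|\big),\qquad \eta_Q=\kappa\exp\big(-(\log|Q|)^2\big).$$
Let $\omega=(\xi_Q,\Xi_Q)_Q$ consist of vectors $\xi_Q$ and square matrices $\Xi_Q$ whose entries are independent and uniform on $[-1,1]$. With $\Pi$ the nearest-point projection onto $M$, define
$$v_\omega(x)=\sum_Q\eta_Q\chi_Q(x)\big(\xi_Q+\Xi_Q(x-c_Q)\big),\qquad f_{t,\omega}=\Pi\circ(f_t+v_\omega).\tag{1.3.1}$$

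Each $C^k$ norm of $v_\omega$ is $O(\kappa)$, uniformly in $\omega$. Fix any $\kappa>0$ so small that all the $f_{t,\omega}$ are embeddings of $M$ into its interior, with uniform $C^2$ bounds and a common bi-Lipschitz constant $L\ge2$. The perturbation is drawn once, and the resulting system is deterministic. This notion of a typical map is in the spirit of prevalence [Hunt, Sauer and Yorke (1992)].

1.4. *Summary of main results.* In Section 2 we define a set $\Omega_0$ of probability 1. Let $\omega\in\Omega_0$, let $t$ be *any* point of $T$, and let $\mu$ be *any* admissible measure of $f=f_{t,\omega}$. Then for every $\varepsilon>0$ and $\mu$-almost every $x$ (Theorem 4.1),
$$-\log\mu(B(x,r))=F(\log 1/r,x)+O\big((\log 1/r)^\varepsilon\big)\qquad\text{as } r\to0.\tag{1.4.1}$$

The log singular values of $Df^m$ obey a functional central limit theorem (Theorem 3.1). In particular the limit
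$$\sigma^2=\lim_{m\to\infty}m^{-1}\operatorname{Var}_\mu\log\big(s_1\cdots s_j\,s_{j+1}^{\theta}\big)$$
exists. Put $u_1=1/|\lambda_{j+1}|$, or $u_1=0$ if $j=d$. Put $u_2=u_1$ if $\alpha$ is not an integer and $u_2=1/|\lambda_j|$ if it is. With $W$ a standard Brownian motion and $\mathcal N_1,\mathcal N_2$ independent standard normal variables, let
$$Z=\sigma\min_{u_1\le u\le u_2}W(u)=_{\mathscr D}\sigma\big(\sqrt{u_1}\,\mathcal N_1-\sqrt{u_2-u_1}\,|\mathcal N_2|\big).\tag{1.4.2}$$

Let $X,X_1,X_2,\dots$ be i.i.d. with law $\nu\ll\mu$, and let $\rho_n(X)=\min_{i\le n}|X_i-X|$. Our main results (Theorems 5.1 and 5.2) are
$$\frac{-\log\nu(B(X,r))-\alpha\log 1/r}{(\log1/r)^{1/2}}\to_{\mathscr D}Z,\tag{1.4.3}$$
$$\frac{-\log\rho_n(X)-\alpha^{-1}\log n}{(\log n)^{1/2}}\to_{\mathscr D}-\alpha^{-3/2}Z.\tag{1.4.4}$$
For noninteger $\alpha$ the limit in (1.4.4) is $N\big(0,\sigma^2/(\alpha^3|\lambda_{j+1}|)\big)$. This has the form found by Cutler and Dawson, with $|\lambda_{j+1}|$ replacing the logarithm of their base. Because the results hold at every $t$, they apply where $\alpha$ crosses an integer. Theorem 6.1 shows that the non-Gaussian law does occur there.

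The results say nothing about a prescribed unperturbed map. We prove $\sigma>0$ only under the hypotheses of Section 6.

Several ideas in the proof have precedents.

- The collision estimate descends from Falconer (1988) and Ledrappier and Young (1988). Kernels like that in (1.2.2) describe typical self-affine measures in Feng, Lo and Ma (2023).
- Kaloshin and Hunt (2007) and Tsujii (2005) use infinite-dimensional random perturbations along nonrecurrent orbits. The latter also obtains very small exceptional sets from many independent conditions.
- Our use of almost multiplicative norms resembles the avalanche principle of Goldstein and Schlag (2001) and the subadditive limit theorem of Ishitani (1977).
- The cumulant argument is that of Björklund and Gorodnik (2020). A random time change like ours is used by Leplaideur and Saussol.

## 2. Two estimates for the random perturbation.

No invariant measure appears in this section. Write $f=f_{t,\omega}$ and $z_i=f^iz$, and call $z_0,\dots,z_N$ the *segment* of $z$. A finite list of points is *$\delta$-separated* if any two are more than $\delta$ apart. The letters $c,C$ denote positive constants whose values may change.

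The failure of norms to multiply along a segment is measured by
$$\Delta(N,z)=\max_k\max_{0\le i_1\le i_2\le i_3\le N}\{\phi_k(i_2-i_1,z_{i_1})+\phi_k(i_3-i_2,z_{i_2})-\phi_k(i_3-i_1,z_{i_1})\}.\tag{2.1}$$
We have $0\le\Delta\le CN$, and both $\phi_k(N,\cdot)$ and $\Delta(N,\cdot)$ have Lipschitz norm at most $e^{CN}$. Also define
$$E_m(w;\delta,r)=\{y:\ |f^iy-f^iw|\le\delta\text{ for }0\le i\le m,\ \ |f^my-f^mw|\le r\},$$
and let $V_m(w;\delta,r)>0$ be the volume of this set.

Fix a rational $\varepsilon\in(0,\frac14)$. For large $N$ put
$$\delta=\exp(-N^\varepsilon),\qquad q=N^2.\tag{2.2}$$
Let $\mathscr Q$ consist of the dyadic cubes $Q$ meeting $M$ whose closed concentric doubles $2Q$ have diameter in $(\delta/2,\delta]$. There are at most $\exp(CN^\varepsilon)$ of them. Their common amplitude $\eta$ is at least $\exp(-CN^{2\varepsilon})$.

**Lemma 2.1.** *Let $\mathscr A$ be the set of $(z^1,\dots,z^q)\in M^q$ such that the $q(N+1)$ points $z^l_i$ are $\delta$-separated and $\Delta(N,z^l)>N^{3\varepsilon}$ for every $l$. For large $N$ and every $t$,*
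$$E\,\mathrm{vol}^q(\mathscr A)\le\exp\big(-qN^{3\varepsilon}/(2d)\big).$$

**Proof.** Fix $z^1,\dots,z^q$. If this tuple belongs to $\mathscr A$, then for each $l$ there are $k$ and $i_1<i_2<i_3$ at which the expression in (2.1) exceeds $N^{3\varepsilon}$. There is also a cube $Q_l\in\mathscr Q$ containing $z^l_{i_2-1}$. These data can be chosen in at most $\exp(CqN^\varepsilon)$ ways. Fix one choice.

By separation the $Q_l$ are distinct, and $2Q_l$ contains no other point of any segment. Condition on all coefficients except those of $Q_1,\dots,Q_q$. Let $f^\circ$ be the map obtained by setting the latter coefficients to zero.

Consider one $l$, and let $\xi,\Xi$ be the coefficients of $Q_l$. On our event, $w=z^l_{i_2-1}$ is the corresponding iterate of $z^l$ under $f^\circ$. Put $\xi'=\xi+\Xi(w-c_{Q_l})$. The pair $(\xi',\Xi)$ has a bounded density on a fixed cube. The vector $\xi'$ determines $z^l_{i_2}$, and the rest of the segment is the $f^\circ$-orbit of that point. Thus
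$$Df^{i_3-i_1}(z^l_{i_1})=P_2\,(A+\eta R\,\Xi|_{T_wM})\,P_1 ,$$
where the middle factor is $Df(w)$, and $P_1,P_2,A,R$ are determined by $f^\circ$ and $\xi'$. The map $R$ is a derivative of $\Pi$, so it has a uniformly bounded right inverse.

Let $\zeta_1$ be a top left singular vector of $\wedge^kP_1$, and $\zeta_2$ a top right singular vector of $\wedge^kP_2$. Take both to be decomposable unit vectors. Set
$$p(\Xi)=\langle\zeta_2,\wedge^k(A+\eta R\,\Xi)\zeta_1\rangle .$$
The $k$th exterior power of the displayed derivative has norm at least $\|\wedge^kP_2\|\,|p(\Xi)|\,\|\wedge^kP_1\|$. Our event therefore forces $|p(\Xi)|\le C\exp(-N^{3\varepsilon})$.

The homogeneous part of $p$ of degree $k$ is $\eta^k\langle\zeta_2,\wedge^k(R\,\Xi)\zeta_1\rangle$. We can make $R\,\Xi|_{T_wM}$ a fixed small multiple of an isometry carrying $\zeta_1$ to $\zeta_2$. Hence $\max|p|\ge c\eta^k$ on the unit cube. For a polynomial of degree $k$ on a cube, the set $\{|p|\le\tau\max|p|\}$ has relative volume at most $C\tau^{1/k}$ [Brudnyi and Ganzburg (1973)]. So the condition on $(\xi,\Xi)$ has probability at most $C\eta^{-1}\exp(-N^{3\varepsilon}/d)$.

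The $q$ conditions involve different cubes and are conditionally independent. Multiply the bounds, sum over the choices, and integrate over $M^q$. □

**Lemma 2.2.** *Let $0<r\le\delta$ and $V^*(z)=\max_{m\le N}V_m(z_{N-m};\delta,r)$. Let $\mathscr B$ be the set of $(z^1,y^1,\dots,z^q,y^q)\in M^{2q}$ with the following properties.*

(i) *The points $z^l_i$, over all $l$ and $i$, are $4L\delta$-separated.*

(ii) *The segment of each $y^l$ is $4L\delta$-separated, and is at distance more than $4L\delta$ from the segment of $z^{l'}$ for $l'\ne l$.*

(iii) *$|y^l_N-z^l_N|\le r$ for each $l$.*

*Then for large $N$ and every $t$,*
$$E\int_{\mathscr B}\prod_lV^*(z^l)^{-1}\,d\,\mathrm{vol}^{2q}\le\exp(CqN^{2\varepsilon}).$$

**Proof.** Let $m_l\le N$ be maximal such that $|y^l_i-z^l_i|\le\delta$ for $N-m_l\le i\le N$. Fix $(m_1,\dots,m_q)$, at the cost of a factor $(N+1)^q$. If $m_l=N$, then $y^l\in E_N(z^l;\delta,r)$. Integrating out such a $y^l$ together with its factor $V^*(z^l)^{-1}$ gives at most 1. We discard the other conditions on these $y^l$ and fix all the remaining variables.

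For each remaining $l$, put $i_l=N-m_l-1$. By maximality and the bi-Lipschitz bound,
$$\delta<|y^l_{i_l}-z^l_{i_l}|\le L\delta .$$
Fix a cube $Q_l\in\mathscr Q$ containing $y^l_{i_l}$, at the cost of $\exp(CN^\varepsilon)$ for each $l$. The set $2Q_l$ lies within $(L+1)\delta$ of $z^l_{i_l}$ and does not contain that point. By (i), it misses the $\delta$-ball about every other point of every $z$-segment. By (ii), it contains no other point of the remaining $y$-segments. In particular the $Q_l$ are distinct.

Condition on all other coefficients, and define $f^\circ$ as before. On our event, the $z$-segments, the points $y^l_{i_l}$ and the sets
$$E^l=E_{m_l}(z^l_{N-m_l};\delta,r)$$
are the same for $f$ as for $f^\circ$. The event requires $f(y^l_{i_l})\in E^l$. Since $\Pi$ is a submersion, the randomness of $\xi_{Q_l}$ gives $f(y^l_{i_l})$ a conditional density at most $C\eta^{-d}$. These requirements are conditionally independent, and the $l$th has probability at most $C\eta^{-d}\mathrm{vol}(E^l)$. Since $V^*(z^l)\ge\mathrm{vol}(E^l)$, each $l$ contributes at most $C\eta^{-d}$. □

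Let $T_N\subset T$ be an $\exp(-N^{3/2})$-net with at most $\exp(CN^{3/2})$ points. By Markov's inequality, for given $t$ and $r$, each of the bounds
$$\mathrm{vol}^q(\mathscr A)\le\exp\big(-qN^{3\varepsilon}/(3d)\big),\tag{2.3}$$
$$\int_{\mathscr B}\prod_lV^*(z^l)^{-1}\,d\,\mathrm{vol}^{2q}\le\exp(qN^{3\varepsilon})\tag{2.4}$$
fails with probability at most $e^{-N^2}$ when $N$ is large.

Define $\Omega_0$ to be the set of $\omega$ with the following property. For each rational $\varepsilon\in(0,\frac14)$ and all large $N$, both bounds hold for all $t\in T_N$ and all $r=3e^{-n}\le\delta$ with $n\le N$ an integer. By the Borel–Cantelli lemma, $P(\Omega_0)=1$.

## 3. Singular values along typical orbits.

In Sections 3–5 we fix $\omega\in\Omega_0$, $t\in T$ and an admissible measure $\mu$ of $f=f_{t,\omega}$. Constants may depend on them. A sequence indexed by $N$ is *negligible* if it is $O(N^{-p})$ for every $p$.

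**Lemma 3.1.** *There is $\gamma>0$ such that, for large $u$, all $x$ and all $i\ge1$,*
$$\mu(B(x,e^{-u}))\le e^{-u^\gamma},\qquad\mu\{y:|f^iy-y|\le e^{-u}\}\le e^{-u^\gamma}.$$

**Proof.** Let $a(u)=\sup_x\mu(B(x,e^{-u}))$. Since $\mu$ has no atoms, $a(u)\to0$. Take $i=\lceil C_1u\rceil$ with $C_1$ large. For a large constant $C_2\ge2$,
$$B(x,e^{-C_2u})\subset B(x,e^{-u}/2)\cap f^{-i}B(f^ix,e^{-u}/2).$$
Apply (1.2.1) to Lipschitz majorants of the two balls on the right. This gives $a(C_2u)\le a(u)^2+e^{-u}$. Hence $b(u)=2\max(a(u),e^{-u/2})$ satisfies $b(C_2u)\le b(u)^2$, and iteration gives the first bound.

Next cover $M$ by balls about a maximal $e^{-u}$-separated set of centers $x^l$. For $i\ge C_3u$ with $C_3$ large, (1.2.1) gives
$$\mu\{|f^iy-y|\le e^{-u}\}\le\sum_l\mu(B(x^l,3e^{-u}))^2+e^{-u}\le Ca(u-2)+e^{-u}.$$
If $i<C_3u$, choose a multiple $i'$ of $i$ in $[C_3u,2C_3u]$. For $C_4$ large, $|f^iy-y|\le e^{-C_4u}$ implies
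$$|f^{i'}y-y|\le i'L^{i'}e^{-C_4u}\le e^{-u}.$$
The second bound follows after decreasing $\gamma$. □

**Lemma 3.2.** *There are a set $A$ with $\mu(A)>0$ and a measure $\mathfrak m$ on $M\times M$ with first marginal $\mu|_A$ and second marginal at most $C\,\mathrm{vol}$, such that $|f^ix-f^iz|\le Ce^{-ci}$ for all $i\ge0$ and $\mathfrak m$-almost all $(x,z)$.*

**Proof.** On a Pesin block the local stable manifolds have uniform size and contract at a uniform exponential rate. Their holonomy between transversals is absolutely continuous [Barreira and Pesin (2007), Chapter 8]. Take a small piece $A_0$ of a block with $\mu(A_0)>0$, and smoothly foliate a neighborhood by discs transverse to these manifolds.

Choose $x$ from $\mu|_{A_0}$, and choose a disc uniformly and independently. Let $z$ be the point where the disc meets the local stable manifold of $x$. By the SRB property and absolute continuity, the law of $z$ is absolutely continuous on each disc, and hence on $M$.

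Restrict to pairs for which the density at $z$ is at most a large constant. The first marginal is then $h\mu$, with $0\le h\le1$ and $h$ not almost everywhere zero. Restrict further to $A=\{h\ge c\}$ for a small $c$, and divide by $h(x)$. □

We use this coupling to apply Section 2 to $\mu$. Given $\varepsilon$ and $N$, put $J=\lceil N^{2\varepsilon}\rceil$, and let $\mathfrak m_N$ be the image of $\mathfrak m$ under $f^J\times f^J$. Its first marginal is $\mu|_{f^JA}$, and its second is at most $\exp(CN^{2\varepsilon})\mathrm{vol}$.

Let $\hat f=f_{\hat t,\omega}$, where $\hat t\in T_N$ is nearest to $t$. For large $N$, the $f$- and $\hat f$-segments of any point differ by at most $e^{-N}$. For a pair $(x,z)$ write $x_i=f^ix$ and $z_i=\hat f^iz$. Then $\mathfrak m_N$-almost everywhere
$$|x_i-z_i|\le Ce^{-c(J+i)}+e^{-N}=o(\delta),\qquad0\le i\le N.\tag{3.1}$$

Lemma 3.1 has two consequences which we use repeatedly.

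- (S1) The set of $x$ whose segment is not $5L\delta$-separated has negligible $\mu$-measure.
- (S2) If the law of $x$ is at most $N^p\mu$ for a fixed $p$, then its segment passes within $5L\delta$ of a prescribed set of $N+1$ points with uniformly negligible probability.

**Lemma 3.3.** *For every $\varepsilon_0>0$, the sequence $\mu\{\Delta(n,\cdot)>n^{\varepsilon_0}\}$ is negligible. Consequently $\|\Delta(n,\cdot)\|_p=O(n^{\varepsilon_0})$ for every finite $p$.*

**Proof.** Suppose that this measure is at least $n^{-p}$ for some integer $p\ge1$ and infinitely many $n$. Put $N=n^{2p+2}$, and choose a rational $\varepsilon<\frac14$ with $3\varepsilon(2p+2)<\varepsilon_0$.

The function $g=\min\{1,(\Delta(n,\cdot)-n^{\varepsilon_0}+1)^+\}$ has mean at least $n^{-p}$ and Lipschitz norm at most $e^{Cn}$. By (1.2.1), the sum of $g\circ f^i$ over $N/2\le i\le N-n$ has variance $O(nN)$. By Chebyshev's inequality, this sum vanishes with probability $O(n^{2p+1}/N)=o(1)$.

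Let $H$ be the set of pairs $(x,z)$ for which the sum is positive at $x$ and the segment of $x$ is $5L\delta$-separated. By (S1), $\mathfrak m_N(H)\ge\mu(A)/2$ for large $n$. For $i\ge N/2$, the derivatives $Df(x_i)$ and $D\hat f(z_i)$ differ by at most $e^{-cN}$. Since $N\ge n^4$, the defect of $\hat f$ therefore satisfies
$$\Delta(N,z)\ge n^{\varepsilon_0}-2>N^{3\varepsilon}\qquad\text{on }H.$$

Draw $q$ independent pairs from $\mathfrak m_N$ conditioned on $H$. By (S2) and (3.1), with probability at least $\frac12$ their second coordinates form a point of the set $\mathscr A$ for $\hat f$. Hence
$$\mathrm{vol}^q(\mathscr A)\ge\tfrac12\big(\mu(A)/2\big)^q\exp(-CqN^{2\varepsilon}),$$
which contradicts (2.3). The moment bound follows because $\Delta(n,\cdot)\le Cn$. □

**Lemma 3.4.** *For each $p\ge2$, the joint cumulant of $g_1\circ f^{n_1},\dots,g_p\circ f^{n_p}$ is at most $Ce^{-c\max|n_i-n_l|}\prod\|g_i\|$ in absolute value. If $p$ is even and $\|g\|\le e^{C_0\ell}$, then for all $m\ge1$,*
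$$\Big\|\sum_{i<m}\big(g-\mu(g)\big)\circ f^{i\ell}\Big\|_p\le C(p,C_0)\sqrt m\,(\|g\|_p+1).\tag{3.2}$$

**Proof.** Let $w=\max|n_i-n_l|>0$, and let $\beta>0$ be small. There are only $p-1$ gaps between consecutive times. So for one of the values $h=\beta^lw/p$, $0\le l<p$, no gap lies in $(\beta h,h)$. The times then form at least two clusters, of diameters at most $p\beta h$ and at mutual distances at least $h$.

Treat each product within a cluster as a single function. By (1.2.1), every joint moment factorizes over the clusters with error at most $CL^{p^2\beta h}e^{-ch}\prod\|g_i\|$. A cumulant formed from factorized moments is zero. Taking $\beta$ small proves the first assertion.

For (3.2), consider a cumulant of order $p'\in[2,p]$ of the sum. Use the first assertion for tuples whose indices $i$ spread over more than a large constant, and Hölder's inequality for the others. This bounds the cumulant by $Cm(\|g\|_p+1)^{p'}$. The $p$th centered moment is a sum of products of at most $p/2$ such cumulants, with orders adding to $p$. □

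**Theorem 3.1.** *For all $k$ and finite $p$,*
$$\|\phi_k(m,\cdot)-m\Lambda_k\|_p\le C_p\sqrt m.\tag{3.3}$$
*If $X$ has law $\mu$, then the process*
$$u\mapsto n^{-1/2}\big(\phi_k(\lfloor nu\rfloor,X)-nu\Lambda_k\big)_{1\le k\le d}$$
*converges in distribution on compact intervals to a centered, possibly degenerate, Brownian motion in $\mathbb R^d$. The same holds, with the same limit, for $\psi_k$.*

**Proof.** Write $\phi(m)=\phi_k(m,\cdot)$, and put
$$g_\ell=\phi(2\ell)-\phi(\ell)-\phi(\ell)\circ f^\ell .$$
Then $\|g_\ell\|\le e^{C\ell}$, and Lemma 3.3 gives $\|g_\ell\|_p\le C_p\ell^{1/8}$. Subadditivity and repeated doubling show that
$$0\le\mu(\phi(m))-m\Lambda_k\le Cm^{1/8}.$$

Let $\ell_0$ be a power of 2. Split $[0,m)$ according to the binary expansion of $m$, and bisect the pieces down to length $\ell_0$. This gives
$$\phi(m)=\sum_{i<\lfloor m/\ell_0\rfloor}\phi(\ell_0)\circ f^{i\ell_0}+\sum_{\ell\ge\ell_0}\ \sum_{i<\lfloor m/2\ell\rfloor}g_\ell\circ f^{2i\ell}+R,\tag{3.4}$$
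where $\ell$ runs over powers of 2 and $|R|\le C\ell_0+(1+\log_2m)\Delta(m,\cdot)$. By (3.2), the centered double sum has $L^p$ norm at most
$$C\sum_{\ell\ge\ell_0}(m/\ell)^{1/2}\ell^{1/8}\le C\sqrt m\,\ell_0^{-3/8}.\tag{3.5}$$
Also $\|R\|_p=o(\sqrt m)$. Taking $\ell_0=1$ and applying (3.2) to the first sum proves (3.3).

For fixed $\ell_0$, the first sum in (3.4) is a Birkhoff sum of a Lipschitz function. Its correlations are summable, and its joint cumulants of each higher order are $O(m)$ by Lemma 3.4. After centering and scaling, its finite-dimensional distributions therefore converge, jointly in $k$, to those of a Brownian motion. By (3.5) the covariance matrices converge as $\ell_0\to\infty$, and the finite-dimensional distributions of the process in the theorem converge to the corresponding limit.

For $a<b\le Cn$, the increment $\phi(b)-\phi(a)$ differs from $\phi(b-a)\circ f^a$ by at most $\Delta(\lceil Cn\rceil,\cdot)$. Thus, when $b-a\ge n^{1/4}$,
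$$\|\phi(b)-\phi(a)-(b-a)\Lambda_k\|_4\le C\sqrt{b-a}.$$
Kolmogorov's criterion gives tightness of the linear interpolation with mesh $\lceil n^{1/4}\rceil$. This interpolation is within $O(n^{1/4})$ of the unscaled process, so convergence follows.

Finally, let $y=f^{-N}x$ and $m\le N$. Then $\psi_k(m,x)$ is within $\Delta(N,y)$ of $\phi_k(N,y)-\phi_k(N-m,y)$. Invariance of $\mu$ and time reversal of Brownian motion give the assertion for $\psi_k$. □

By (3.3) the variances converge as well, so $\sigma^2$ exists.

## 4. The probability of a small ball.

The next lemma is deterministic. It converts almost multiplicativity into an estimate of $V_m$, without using any invariant splitting.

**Lemma 4.1.** *There is $c_0>0$ with the following property. Let $w\in\operatorname{supp}\mu$ and $K\ge1$. Suppose that $\Delta(m,w)\le\log K$ and $0<r\le\delta\le c_0/(K(m+1))$. Put*
$$U=\min_k r^ke^{-\phi_k(m,w)} .$$

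(a) *Then $V_m(w;\delta,r)\le CU$.*

(b) *Suppose also that, for each $i$, the numbers $s_i(Df^{b-a}(w_a))$, $0\le a\le b\le m$, are either all at most $K$ or all at least $1/K$. Then $V_m(w;\delta,r)\ge(c\delta/K^3)^dU$.*

**Proof.** Use exponential charts along the orbit of $w$, and let $A_l$ be the derivative of $f$ at $w_l$. Cut off the nonlinear parts outside radius $2\delta$. This gives maps $g_l$ of $\mathbb R^d$ with $g_l(0)=0$ and $\|Dg_l-A_l\|\le C\delta$ everywhere. Put
$$G_l=g_{l-1}\circ\dots\circ g_0,\qquad P_{a,b}=A_{b-1}\cdots A_a .$$
Write $s_i(a,b)=s_i(P_{a,b})$ and $s_i=s_i(0,m)$. Choose orthonormal coordinates at both ends so that $P_{0,m}=\operatorname{diag}(s_1,\dots,s_d)$.

Let $\tilde P_{a,b}$ denote the products of any sequence with $\|\tilde A_l-A_l\|\le C\delta$. Write $\wedge^k\tilde A_l=(\wedge^kA_l)(I+\mathcal E_l)$, where $\|\mathcal E_l\|\le C\delta$, and expand the product. A term with $h$ error factors contains $h+1$ consecutive pieces of $\wedge^kP_{a,b}$. Its norm is therefore at most $(CK\delta)^h\|\wedge^kP_{a,b}\|$. For small $c_0$ we obtain
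$$\|\wedge^k\tilde P_{a,b}-\wedge^kP_{a,b}\|\le\big((1+CK\delta)^m-1\big)\|\wedge^kP_{a,b}\|\le\tfrac12\|\wedge^kP_{a,b}\|.\tag{4.1}$$

Three facts follow. Singular values change by at most a factor 3. The perturbed sequence has defect at most $\log5K$. Every $k\times k$ minor of $\tilde P_{0,m}$ has modulus at most $\frac32s_1\cdots s_k$, and the leading one is at least $\frac12s_1\cdots s_k$.

The derivative $DG_l(y)$ is such a product. Averaging $Dg_l$ along line segments also gives $G_l(y)-G_l(y')=\tilde P_{0,l}(y-y')$ for one such sequence and all $l$. For fixed $k$, let $\Phi(y)$ consist of the first $k$ coordinates of $G_m(y)$ and the last $d-k$ coordinates of $y$. Then $\Phi(y)-\Phi(y')$ is obtained from $y-y'$ by a matrix in a compact set of invertible matrices. So $\Phi$ is an injective, proper local diffeomorphism, and hence a diffeomorphism of $\mathbb R^d$. Its Jacobian is within a factor 2 of $s_1\cdots s_k$.

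The image of $E_m$ under $\Phi$ lies in $[-2r,2r]^k\times[-2\delta,2\delta]^{d-k}$. Minimizing over $k$ proves (a).

For (b), let $k$ be the number of $s_i$ that are at least $r$, so that $U=r^k/(s_1\cdots s_k)$. Put $\beta=c\delta/K^3$. The set
$$\Phi^{-1}\big([-\beta r,\beta r]^k\times[-\beta,\beta]^{d-k}\big)$$
has volume at least $c\beta^dU$. We show that each $y$ in it belongs to $E_m$.

Write $G_l(y)=\tilde P_{0,l}y$. Split $\tilde P=\tilde P_{0,m}$ into blocks $\tilde P^{11},\tilde P^{12},\tilde P^{21},\tilde P^{22}$, with $\tilde P^{11}$ of size $k$. Cramer's rule and the bounds on minors give
$$\|(\tilde P^{11})^{-1}\|\le C/s_k,\qquad\|(\tilde P^{11})^{-1}\tilde P^{12}\|+\|\tilde P^{21}(\tilde P^{11})^{-1}\|\le C,$$
$$\|\tilde P^{22}-\tilde P^{21}(\tilde P^{11})^{-1}\tilde P^{12}\|\le Cs_{k+1}.$$
Empty blocks are omitted if $k=0$ or $k=d$. Since $s_k\ge r>s_{k+1}$, it follows that $|y|\le C\beta$ and $|\tilde Py|\le C\beta r$. If $e_1,\dots,e_d$ are the right singular vectors of $\tilde P$, then
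$$|\langle y,e_i\rangle|\le C\beta\min(1,r/s_i).\tag{4.2}$$

It remains to control intermediate times. Factor $\tilde P=P''P'$ at time $l$, and let $S=\operatorname{span}(e_i,\dots,e_d)$. The map $\tilde P$ multiplies volume on $S$ by
$$|\det\tilde P|\big/\|\wedge^{i-1}\tilde P\|\le5K\prod_{h\ge i}s_h(P')s_h(P'').$$
On any subspace of this dimension, $P''$ multiplies volume by at least $\prod_{h\ge i}s_h(P'')$. So the singular values of $P'|_S$ have product at most $5K\prod_{h\ge i}s_h(P')$. They also dominate $s_i(P'),\dots,s_d(P')$ term by term. Hence $|P'e_i|\le5Ks_i(P')$.

The defect bound gives $s_i\ge K^{-1}s_i(0,l)s_i(l,m)$. Together with (4.2) and the hypothesis of (b), this yields
$$|G_l(y)|\le CK^2\beta\max_i\min\big(s_i(0,l),\,r/s_i(l,m)\big)\le CK^3\beta\le\delta .$$
The orbit of $y$ thus stays where the cutoffs have no effect. Also $|G_m(y)|\le C\beta r\le r$, so $y\in E_m$. □

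**Lemma 4.2.** *Let $\tau>0$.*

(a) *For every $m$, $\delta$ and $r$,*
$$\mu\{w:\mu(E_m(w;\delta,r))<\tau V_m(w;\delta/2,r/2)\}\le\tau .$$

(b) *Let $Q(x)\subset B(x,r)$ be the cell containing $x$ in a grid of cubes of diameter $r$, intersected with $M$. For any finite measure $\mu'$ on $M$,*
$$\mu'\{x:\mu'(Q(x))<\tau\mu(B(x,r))\}\le C\tau .$$

**Proof.** The sets $E_m(w;\delta,r)$ are the closed unit balls of a metric. In the exceptional set of (a), choose a maximal family of points at mutual distances greater than 1. Their unit balls cover that set, and their balls of radius $\frac12$ are disjoint. Summing proves (a).

For (b), sum over the cells that contain an exceptional point. The $r$-neighborhoods of the cells have bounded overlap. □

**Theorem 4.1.** *Let $\omega\in\Omega_0$, $t\in T$, and let $\mu$ be admissible for $f_{t,\omega}$. Then (1.4.1) holds for every $\varepsilon>0$ and $\mu$-almost every $x$.*

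**Proof.** Fix a rational $\varepsilon<\frac14$. Let $r=e^{-n}$ with $n$ an integer, let $n^2\le N\le2n^2$, and take $\delta,q$ from (2.2). We prove the formula with error $O(n^{6\varepsilon})$. This suffices because $\varepsilon$ is arbitrary and $F$ is Lipschitz in $n$.

We first check the hypotheses of Lemma 4.1, with $K=\exp(n^\varepsilon)$, on the orbit from $f^{-2n^2}x$ to $x$. Outside a set of negligible measure, Lemma 3.3 bounds the defect by $n^\varepsilon$. By (3.3), outside another such set, $\log s_i$ has the sign of $\lambda_i$ on every subinterval of length at least $n^{\varepsilon/2}$. On shorter subintervals $|\log s_i|\le n^\varepsilon$. Also $K\delta n^2\to0$.

By Borel–Cantelli, for almost every $x$ and all large $n$, Lemma 4.1 thus applies at $f^{-m}x$ for every $m\le2n^2$. Furthermore $\psi_1(m,x)/m\to\lambda_1>0$, so the minimum defining $F(n,x)$ is eventually attained at some $m\le n^2$.

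*Lower bound.* Take $N=n^2$. By invariance,
$$\mu(B(x,r))\ge\mu\big(E_m(f^{-m}x;\delta,r)\big).$$
Apply Lemma 4.2(a) with $\tau=\exp(-n^\varepsilon)$ to all $m\le n^2$. Borel–Cantelli and Lemma 4.1(b) then give, for almost every $x$ and large $n$,
$$\mu(B(x,r))\ge\exp\big(-F(n,x)-Cn^{2\varepsilon}\big).$$

*Upper bound.* Restrict $\mathfrak m_N$ to the pairs whose $x$-segment is $5L\delta$-separated, and call the result $\mathfrak m'$. Let $\mu'$ be the distribution of $x_N$ under $\mathfrak m'$. By (S1), $\mu'$ is $\mu|_{f^{N+J}A}$ with a negligible mass removed. Put
$$\overline V(x)=\max_{m\le N}V_m(x_{N-m};2\delta,4r),$$
$$H=\big\{(x,z):\mu'(B(x_N,r))>\exp(2N^{3\varepsilon})\,\overline V(x)\big\}.$$
We claim that $\mathfrak m'(H)$ is negligible, uniformly for $n^2\le N\le2n^2$.

Suppose instead that $\mathfrak m'(H)\ge N^{-p}$ for arbitrarily large $N$. Independently for $l=1,\dots,q$, draw $(x^l,z^l)$ from $\mathfrak m'$ conditioned on $H$. Then draw $(\tilde x^l,y^l)$ from $\mathfrak m'$ conditioned on $|\tilde x^l_N-x^l_N|\le r$.

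For $l'\ne l$, the point $x^{l'}$ is independent of $(x^l,\tilde x^l)$ and has law at most $N^p\mu$. By (S2) and (3.1), with probability at least $\frac12$ the tuple $(z^l,y^l)_l$ lies in the set $\mathscr B$ for $\hat f$ with radius $3r$. By (3.1) and the closeness of $f$- and $\hat f$-segments, the corresponding $V^*(z^l)$ is at most $\overline V(x^l)$.

On its support, the law of our sample has density
$$\prod_l\big[\mathfrak m'(H)\,\mu'(B(x^l_N,r))\big]^{-1}$$
with respect to $(\mathfrak m')^{2q}$. The bound on the second marginal of $\mathfrak m_N$ therefore gives
$$\int_{\mathscr B}\prod_lV^*(z^l)^{-1}\,d\,\mathrm{vol}^{2q}\ge\tfrac12\exp(-CqN^{2\varepsilon})\big(N^{-p}\exp(2N^{3\varepsilon})\big)^q .$$
This contradicts (2.4) and proves the claim.

Now apply Lemma 4.2(b) with $\tau=\exp(-N^{3\varepsilon})$. For all $x\in f^{N+J}A$ outside a set of negligible measure,
$$\mu(B(x,r))\le\exp(3N^{3\varepsilon})\max_{m\le N}V_m(f^{-m}x;2\delta,4r).\tag{4.3}$$
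The exceptional measures are summable over $n$ and $N$.

The integers $N+J$ omit only a set of density zero. By the ergodic theorem, for almost every $x$ and all large $n$, some $N\in[n^2,2n^2]$ therefore satisfies $x\in f^{N+J}A$. Combining (4.3) with Lemma 4.1(a), we obtain
$$\mu(B(x,r))\le\exp\big(-F(n,x)+Cn^{6\varepsilon}\big).\qquad\square$$

## 5. The limit laws.

**Theorem 5.1.** *Let $\omega\in\Omega_0$, $t\in T$, and let $\mu$ be admissible for $f_{t,\omega}$. Then $\mu$ has local dimension $\alpha$ almost everywhere. If $X$ has law $\nu\ll\mu$, then (1.4.3) holds. In particular, for noninteger $\alpha$ the limit is $N(0,\sigma^2/|\lambda_{j+1}|)$.*

**Proof.** First let $\nu=\mu$, and put $n=\log1/r$. Define
$$\Psi(m)=(1-\theta)\psi_j(m,X)+\theta\psi_{j+1}(m,X),$$
omitting the last term if $j=d$. Since $\Lambda_j+\theta\lambda_{j+1}=0$, Theorem 3.1 shows that $n^{-1/2}\Psi(\lfloor nu\rfloor)$ converges to $\sigma W(u)$. A maximum dominates a convex combination, so for every $m$,
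$$\max_k\{kn+\psi_k(m,X)\}\ge\alpha n+\Psi(m).\tag{5.1}$$

Put $h(u)=\max_k(k+u\Lambda_k)=\sum_i(1+u\lambda_i)^+$. The same convex combination shows that $h\ge\alpha$. If $\theta>0$, equality requires both $j$ and $j+1$ to be maximizing indices, which means $u=u_1$. If $\theta=0$, it requires only $j$ to be maximizing, which means $u\in[u_1,u_2]$. In either case $h=\alpha$ exactly on $I=[u_1,u_2]$.

By Kingman's theorem, the left side of (5.1) is almost surely $nh(m/n)+o(n+m)$. The function $h$ grows linearly at infinity. Hence $F(n,X)/n\to\alpha$, which with Theorem 4.1 gives the local dimension. Moreover any minimizer $m_n$ in (1.2.2) satisfies $\operatorname{dist}(m_n/n,I)\to0$. By (5.1) and the continuity of the limit process,
$$F(n,X)-\alpha n\ge\min_{u\in I}\Psi(\lfloor nu\rfloor)-o_P(\sqrt n).\tag{5.2}$$

For the reverse inequality, let $s_i(m)$ denote the singular values of $Df^m(f^{-m}X)$.

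Suppose that $I$ is a point. Let $m'$ be the first $m$ with $s_{j+1}(m)\le e^{-n}$. Then $m'/n\to u_1$ and $s_{j+1}(m')\ge e^{-n}/L$. Thus (5.1) is an equality at $m'$ up to $O(1)$.

Suppose that $I$ has interior, so that $\theta=0$. For $m/n$ in any compact subset of the interior, almost surely $s_j(m)>e^{-n}>s_{j+1}(m)$ for large $n$, with the convention $s_{d+1}=0$. Thus (5.1) is an equality at all such $m$.

In both cases, continuity of the limit process gives the reverse of (5.2). Hence $n^{-1/2}(F(n,X)-\alpha n)\to_{\mathscr D}Z$, and Theorem 4.1 proves (1.4.3) for $\nu=\mu$.

Let $R_r(x)$ denote the normalized quantity in (1.4.3) formed with $\mu$. The number $\mu(B(fx,r))$ lies between $\mu(B(x,r/L))$ and $\mu(B(x,Lr))$. So Theorem 4.1 gives $R_r\circ f-R_r\to0$ almost surely. For an ergodic system, an asymptotically invariant sequence that converges in distribution under $\mu$ has the same limit under every $\nu\ll\mu$ [Zweimüller (2007), Theorem 1]. Finally, $\nu(B(x,r))/\mu(B(x,r))$ converges $\nu$-almost surely to a finite positive limit. This proves (1.4.3) in general. □

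By Lemma 4.2(b), the same limit is obtained if the ball is replaced by the grid cell of diameter $r$ containing $X$.

**Theorem 5.2.** *Under the hypotheses of Theorem 5.1, (1.4.4) holds. For $\nu=\mu$ it also holds when the sample is a single trajectory, $X_i=f^iY$, where $Y$ has law $\mu$ and is independent of $X$.*

**Proof.** Let $y$ be a continuity point of the law of $-\alpha^{-3/2}Z$. Define $r_n$ by
$$\log1/r_n=\alpha^{-1}\log n+y(\log n)^{1/2}.$$
Theorem 5.1 gives
$$(\log n)^{-1/2}\log\big(n\,\nu(B(X,r_n))\big)\to_{\mathscr D}-\alpha y-\alpha^{-1/2}Z.\tag{5.3}$$
The limit has no atom at zero. For an i.i.d. sample,
$$P(\rho_n(X)>r_n\mid X)=\big(1-\nu(B(X,r_n))\big)^n .$$
Its expectation therefore tends to the probability that the limit in (5.3) is negative, which is $P(-\alpha^{-3/2}Z<y)$.

For a trajectory, $P(\rho_n(X)\le r\mid X)\le n\mu(B(X,r))$. Choose $g$ between the indicators of $B(X,r/2)$ and $B(X,r)$, with $\|g\|\le C/r$. By (1.2.1), the variance of $\sum_{i\le n}g\circ f^i$ is at most $Cn\big(\mu(g)\log(1/r)+r^{d+1}\big)$. Almost surely $\mu(g)\ge r^{d+1}$ for small $r$. Chebyshev's inequality then gives
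$$P(\rho_n(X)>r\mid X)\le\frac{C\log1/r}{n\,\mu(B(X,r/2))}.$$
The limit (5.3) is unchanged when $r_n$ is halved, so the same conclusion follows. □

## 6. Degenerate and non-Gaussian cases.

If $\sigma=0$, Theorems 5.1 and 5.2 say only that the fluctuations are of smaller order than the square root normalization. We do not determine their finer behavior. The next lemma gives a test for degeneracy when the directions can be separated.

**Lemma 6.1.** *Let $\mu$ be the SRB measure of a mixing Axiom A attractor, other than a sink, whose tangent bundle has a dominated splitting into lines. Then $\sigma=0$ if and only if, on every periodic orbit of the attractor, the multipliers $|\tau_1|>\dots>|\tau_d|$ satisfy*
$$|\tau_1\cdots\tau_j|\,|\tau_{j+1}|^\theta=1 .$$

**Proof.** The invariant lines are Hölder continuous. By domination, $\log s_i(Df^m)$ is within $O(1)$ of the Birkhoff sum of the log expansion on the $i$th line. So $\sigma^2$ is the asymptotic variance of a Hölder function of mean zero. This variance vanishes exactly when the function is a coboundary, and hence exactly when all its periodic sums vanish [Bowen (1975); Parry and Pollicott (1990), Proposition 4.12]. □

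If $\sigma>0$ and $u_1<u_2$, the variable $Z$ has a nonzero third cumulant. We now show that this case occurs.

**Theorem 6.1.** *There is a nonempty $C^2$-open set of smooth one-parameter families on a four-dimensional manifold with the following properties, for all small $\kappa$ and almost every $\omega$.*

(a) *Every $f_{t,\omega}$ has a mixing Axiom A attractor whose SRB measure has $1<\alpha<3$ and $\sigma>0$.*

(b) *At every $t$ with $\alpha\ne2$, the limits in (1.4.3) and (1.4.4) are nondegenerate Gaussian laws.*

(c) *There is at least one $t$ with $\alpha=2$. At every such $t$, these limits are not Gaussian.*

**Proof.** Let $M$ be the product of the circle $\mathbb R/\mathbb Z$ and the closed unit ball of $\mathbb R^3$. Fix a small $\beta>0$, and for $0.4\le t\le0.6$ define
$$f_t(x,y_1,y_2,y_3)=\Big(2x+\beta\sin2\pi x,\ \ ty_1,\ \ \frac{y_2}{10}+\frac{\cos2\pi x}2,\ \ \frac{y_3}{20}+\frac{\sin2\pi x}2\Big).$$
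This map embeds $M$ into its interior, and its attractor is a solenoid. The attractor has a dominated splitting into four lines, with rates $2+O(\beta)$, $t$, $1/10$ and $1/20$. These properties persist, with nearby rates, for nearby families and for their perturbations with $\kappa$ small.

Thus $\Lambda_1>0>\Lambda_3$ throughout. The sum $\Lambda_2$ is close to $\log2t$, so it is negative at $t=0.4$ and positive at $t=0.6$. It is continuous in $t$, since both the splitting and the SRB measure are continuous [for the latter see Ruelle (1997)]. Hence $\Lambda_2=0$ at some $t$. This is equivalent to $\alpha=2$, and there $u_1=1/|\lambda_3|<1/|\lambda_2|=u_2$.

For $f_t$, the expansion per step is $2+2\pi\beta$ at the fixed point over $x=0$. It is $2-\pi\beta+O(\beta^2)$ on the orbit of period two. The three contraction rates are the same on both orbits. For perturbations sufficiently small relative to $\beta$, the identity in Lemma 6.1 therefore cannot hold on both orbits, whatever the value of $\alpha\in(1,3)$. So $\sigma>0$ for all $t$.

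Theorems 5.1 and 5.2 apply at every $t$ when $\omega\in\Omega_0$, and they give (b) and (c). □

## REFERENCES

Alexander, J. C. and Yorke, J. A. (1984). Fat baker's transformations. *Ergodic Theory Dynam. Systems* **4** 1–23.

Badii, R. and Politi, A. (1985). Statistical description of chaotic attractors: The dimension function. *J. Statist. Phys.* **40** 725–750.

Barreira, L. and Pesin, Ya. (2007). *Nonuniform Hyperbolicity*. Cambridge Univ. Press.

Björklund, M. and Gorodnik, A. (2020). Central limit theorems for group actions which are exponentially mixing of all orders. *J. Anal. Math.* **141** 457–482.

Bowen, R. (1975). *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms. Lecture Notes in Math.* **470**. Springer, Berlin.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izv.* **7** 345–356.

Cutler, C. D. and Dawson, D. A. (1990). Nearest-neighbor analysis of a family of fractal distributions. *Ann. Probab.* **18** 256–271.

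Duarte, P., Klein, S. and Poletti, M. (2022). Hölder continuity of the Lyapunov exponents of linear cocycles over hyperbolic maps. *Math. Z.* **302** 2285–2325.

Falconer, K. J. (1988). The Hausdorff dimension of self-affine fractals. *Math. Proc. Cambridge Philos. Soc.* **103** 339–350.

Farmer, J. D., Ott, E. and Yorke, J. A. (1983). The dimension of chaotic attractors. *Phys. D* **7** 153–180.

Feng, D.-J., Lo, C.-H. and Ma, C.-Y. (2023). Dimensions of projected sets and measures on typical self-affine sets. *Adv. Math.* **431** 109237.

Goldstein, M. and Schlag, W. (2001). Hölder continuity of the integrated density of states for quasi-periodic Schrödinger equations and averages of shifts of subharmonic functions. *Ann. of Math.* **154** 155–203.

Hunt, B. R., Sauer, T. and Yorke, J. A. (1992). Prevalence: A translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* **27** 217–238.

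Ishitani, H. (1977). A central limit theorem for the subadditive process and its application to products of random matrices. *Publ. Res. Inst. Math. Sci.* **12** 565–575.

Kaloshin, V. Yu. and Hunt, B. R. (2007). Stretched exponential estimates on growth of the number of periodic points for prevalent diffeomorphisms. I. *Ann. of Math.* **165** 89–170.

Kaplan, J. L. and Yorke, J. A. (1979). Chaotic behavior of multidimensional difference equations. *Lecture Notes in Math.* **730** 204–227. Springer, Berlin.

Ledrappier, F. and Young, L.-S. (1988). Dimension formula for random transformations. *Comm. Math. Phys.* **117** 529–548.

Le Page, É. (1982). Théorèmes limites pour les produits de matrices aléatoires. *Lecture Notes in Math.* **928** 258–303. Springer, Berlin.

Leplaideur, R. and Saussol, B. (2012). Central limit theorem for dimension of Gibbs measures in hyperbolic dynamics. *Stoch. Dyn.* **12** 1150019. Preprint version, arXiv:0912.3170.

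Park, K. and Piraino, M. (2022). Transfer operators and limit laws for typical cocycles. *Comm. Math. Phys.* **389** 1475–1523.

Parry, W. and Pollicott, M. (1990). Zeta functions and the periodic orbit structure of hyperbolic dynamics. *Astérisque* **187–188**.

Ruelle, D. (1997). Differentiation of SRB states. *Comm. Math. Phys.* **187** 227–241.

Tsujii, M. (2005). Physical measures for partially hyperbolic surface endomorphisms. *Acta Math.* **194** 37–132.

Young, L.-S. (1982). Dimension, entropy and Lyapunov exponents. *Ergodic Theory Dynam. Systems* **2** 109–124.

Zweimüller, R. (2007). Mixing limit theorems for ergodic transformations. *J. Theoret. Probab.* **20** 1059–1071.
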